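# CROSS-CHECKING WITHOUT EFFICIENCY LOSS IN ELLIPTIC MODELS OF DIMENSION THREE OR MORE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a high breakdown point need not cost any efficiency, even in finite samples. For $n\ge p+7$ independent observations in dimension $p\ge3$, we construct a location estimator with breakdown point at least $[(n-p+1)/2]/n$. Its risk under invariant quadratic loss is strictly smaller than that of the sample mean at every elliptic distribution with finite variance and no atom at its center. The center, scatter and radial distribution are all unknown. No such estimator exists for $p\le2$, and none is translation equivariant. For $p\ge2$ we obtain a parallel improvement on the shape of the sample covariance matrix, under a scale-free Stein loss. When $\varepsilon$ is small and a fraction $\varepsilon$ of a normal sample is replaced, both estimators have error $O(\sqrt{D/n}+\varepsilon)$, where $D$ is $p$ plus logarithmic terms and $D/n$ is assumed small. We also show that, for known covariance, an estimator of a normal mean with bounded risk can be dominated by a high breakdown estimator if and only if it is inadmissible.

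*Key words and phrases:* Breakdown point, cross-checking, elliptic distribution, finite-sample efficiency, multivariate location and scatter, Stein effect.

## 1. Introduction

Since Anscombe (1960), robust estimation has been viewed as insurance: one pays a premium in efficiency at the model and receives protection against gross errors. For multivariate location and scatter the premium can be heavy. The minimum volume ellipsoid estimator (MVE) of Rousseeuw (1985) withstands almost 50% contamination, but has asymptotic efficiency zero. He and Wang (1996), following He (1991), reduced the premium by cross-checking. They report the classical estimate unless it is too far from a high breakdown estimate. This combines the limiting distribution of the first with the breakdown point of the second. At a fixed sample size, however, the check gives false alarms, and its cut-offs are calibrated for a single model distribution.

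Later work has made the premium small in other ways. Gervini (2003) and Dalalyan and Minasyan (2022) combine robustness with asymptotic efficiency at the normal model. Maronna and Yohai (2015) obtain high finite-sample efficiency in simulations by maximizing the likelihood near a robust estimate. Normal scores procedures are never less efficient than the classical ones over a whole family of distributions (Chernoff and Savage (1958), Hallin and Paindaveine (2002)), but this too is an asymptotic statement.

The present paper asks whether the premium can be removed altogether. We seek one high breakdown estimator whose risk, at the given sample size, is below that of the classical estimator at every elliptic distribution. For location, we show in Section 2 that for $n\ge p+7$ this is possible exactly when $p\ge3$, leaving aside distributions with infinite variance or an atom at the center. For the shape of the scatter matrix, we show in Section 3 that $p\ge2$ suffices. The idea is to pay for the false alarms with the effect discovered by Stein (1956). For location the gain from shrinkage fades as the center moves away from the origin, so the cut-off must grow with a robust estimate of that distance. Outliers cannot drive this estimate to infinity, and the breakdown point survives.

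The main difficulty is that the gain must exceed the cost for all radial distributions at once. Classical results on shrinkage beyond the normal model use knowledge of the distribution or of some of its moments (Brown (1966), Brandwein and Strawderman (1990)). Distribution-free improvements were given by Cellier, Fourdrinier and Robert (1989), Kubokawa and Srivastava (1999) and Fourdrinier, Strawderman and Wells (2003). These assume that the whole sample is jointly elliptic, so that the observations are independent only in the normal case, and they offer no protection against outliers. To our knowledge, finite-sample domination of the sample mean by a high breakdown estimator has not been shown before, even at the normal model. All proofs are in the Appendix.

## 2. Cross-Checking the Sample Mean

Suppose that $X_1,\ldots,X_n$ are independent and identically distributed, with

$$X_i=\mu+\Sigma^{1/2}r_iU_i. \tag{2.1}$$

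Here $\Sigma$ is positive definite, $U_i$ is uniform on the unit sphere of $R^p$, and $r_i>0$ is independent of $U_i$. We assume neither a density nor unimodality. Write $|x|_\Sigma=(x'\Sigma^{-1}x)^{1/2}$, and let $q_1$ and $q_3$ be the lower and upper quartiles of the absolute value of one coordinate of $r_iU_i$. The sample mean and covariance matrix are $\bar X$ and $S$.

The breakdown point is the smallest fraction of the observations whose replacement can make the estimate unbounded or, for a matrix, arbitrarily close to singular. Let

$$k=[(n-p-1)/2].$$

Then $(k+1)/n=[(n-p+1)/2]/n$ is the breakdown point of the best version of the MVE at samples in general position, and the upper bound for affine equivariant scatter estimators (Davies (1987), Lopuhaä and Rousseeuw (1991)). Our constructions assume $n\ge p+7$, so that $k\ge3$.

For $v\in R^p$, let $\operatorname{med}(v)$ be the median of the projections $v'X_i$, and let $s_j(v)$ be the length of the shortest interval containing $n-j$ of them. For $j=3$ and $j=k$ define

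$$\|x\|_j=\sup_{v\ne0}\frac{|v'x|}{s_j(v)},\qquad O(t)=\sup_{v\ne0}\frac{|v't-\operatorname{med}(v)|}{s_k(v)} .$$

Call a sample *regular* if no hyperplane contains $n-k$ of its points. For a regular sample $\|\cdot\|_j$ is a norm, and the outlyingness $O(t)$ is convex and tends to infinity with $|t|$. Samples from (2.1) are almost surely regular when $p\ge2$. So is every sample obtained from one in general position by replacing at most $k$ points. On other samples we simply report $\bar X$ and $S$.

The depth of a point is the smallest number of observations in a closed halfspace containing it. The deepest points of the set

$$\{t:\ O(t)\le\max(1,\min O)\}$$

form a compact convex set. Our robust estimator $m$ is its centroid, taken within its affine hull. It is affine equivariant, and it combines halfspace depth with projection outlyingness (see Donoho and Gasko (1992), Tyler (1994) and Zuo (2003)).

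The estimator to be checked is a slightly shrunken mean,

$$T_1=(1-\phi)\bar X,\qquad \phi=\frac{n^{-A_0}}{1+\|\bar X\|_3^2}.$$

The cut-off $d$ depends on the outlyingness of the origin:

$$L=p+\log n+\log(2+O(0)),\qquad d=\begin{cases}A\sqrt{L/n}&\text{if }A^2L\le n,\\ e^{BL}&\text{otherwise.}\end{cases}$$

We set $T=T_1$ if $\|T_1-m\|_k\le d$, and $T=m$ otherwise.

**Theorem 2.1.** *There are positive absolute constants $A_0,A,B,c,C$ such that $T$ has the following properties for all $p\ge3$ and $n\ge p+7$.*

(1) *It is equivariant under nonsingular linear transformations.*

(2) *At every distribution (2.1) with $Er_1^2<\infty$,*
$$E|T-\mu|_\Sigma^2<E|\bar X-\mu|_\Sigma^2 .$$

(3) *Its breakdown point is at least $[(n-p+1)/2]/n$ at every sample in general position.*

(4) *For any distribution (2.1), let $\varepsilon\le c$ and $p+\log n+\log(1+|\mu|_\Sigma/q_1)\le D\le cn$. With probability at least $1-e^{-D}$, every sample obtained by replacing at most $\varepsilon n$ observations gives*
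$$|T-\mu|_\Sigma\le Cq_3\big(\sqrt{D/n}+\varepsilon\big).$$

Part (2) is proved conditionally on the radii, so it also holds for independent observations with different radial distributions. Part (4) needs no moments, and shows that the protection is more than mere boundedness. At the normal model $q_1$ and $q_3$ are absolute constants, and the minimax error is of order $\sqrt{p/n}+\varepsilon$ (Chen, Gao and Ren (2018)). The bound in (4) has this order whenever the logarithmic terms are at most a constant multiple of $p+n\varepsilon^2$.

The next result explains the restriction on the dimension.

**Theorem 2.2.** *Let $X_1,\ldots,X_n$ be independent $N(\mu,I)$, with $p\ge1$ and $n\ge3$. Let $T_0$ be any estimator with bounded risk under squared error.*

(1) *If $T_0$ is inadmissible, some estimator with breakdown point at least $[(n+1)/2]/n$ has strictly smaller risk at every $\mu$.*

(2) *If $T_0$ is admissible, every estimator whose risk is nowhere larger has breakdown point $1/n$ at almost every sample.*

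The sample mean is admissible for $p\le2$ (Stein (1956)), so properties (2) and (3) of Theorem 2.1 are then incompatible. On the other hand, the positive-part James-Stein estimator is inadmissible (Shao and Strawderman (1994)). It can therefore be dominated by an estimator that resists almost 50% contamination.

The appearance of $\mu$ in Theorem 2.1(4) cannot be avoided entirely.

**Theorem 2.3.** *Suppose that an estimator $T$ satisfies $E|T-\mu|^2\le p/n$ at $N(\mu,I)$ for all $\mu$. For every $\tau\ge1$ and $1\le j\le n$ there is a $\mu$ with $|\mu|^2\le2p\tau^2$ such that, after a suitable fixed vector is added to $j$ of the observations,*
$$E|T-\mu|\ge n^{-1}\big(\sqrt{j\log\tau}-\sqrt{8p/\tau}\big).$$
*If $T$ is translation equivariant, then $T=\bar X$ almost everywhere.*

## 3. Cross-Checking the Sample Covariance Matrix

Model (2.1) determines $\Sigma$ only up to a scalar factor, so we estimate its shape. The loss is Stein's loss minimized over that factor,

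$$\ell(V)=p\log\{\operatorname{tr}(\Sigma^{-1}V)/p\}-\log\det(\Sigma^{-1}V).$$

The discrepancy $\delta(V,W)$ between two positive definite matrices is the logarithm of the ratio of the largest to the smallest eigenvalue of $W^{-1}V$. It is symmetric and affine invariant, and it satisfies the triangle inequality.

With $e_1$ the first coordinate vector, the estimator to be checked is

$$V_1=S-b\,Se_1e_1'S/S_{11},\qquad b=1/(8n^3).$$

This is a triangular modification of the type introduced by James and Stein (1961).

The robust estimator is obtained in two steps. Let $\{x:x'V_0^{-1}x\le1\}$ be the ellipsoid of minimum volume covering $\{x:\|x\|_k\le1\}$. Let $\tau(v,w)$ be Kendall's tau of the pairs $(v'X_i,w'X_i)$, that is, the average over $i<j$ of the sign of $v'(X_i-X_j)\,w'(X_i-X_j)$. Put

$$\Delta(V)=\sup_{v,w\ne0}\Big|\tau(v,w)-\frac2\pi\arcsin\frac{v'Vw}{(v'Vv\cdot w'Vw)^{1/2}}\Big| .$$

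For $V=\Sigma$ the arcsine term is $E\tau(v,w)$ (Lindskog, McNeil and Schmock (2003)). Let $V_2$ minimize $\Delta(V)$ subject to $\det V=\det V_0$ and $\delta(V,V_0)\le B'n$. Ties are resolved by a measurable choice after centering the sample and standardizing it by the Cholesky factor of $V_0$.

The cut-off is $d'=A'\sqrt{(p+\log n)/n}$ if this is at most 1, and $d'=2B'n$ otherwise. Let $\tilde V$ minimize

$$\operatorname{tr}(V^{-1}V_1)+\log\det V\quad\text{subject to}\quad\delta(V,V_2)\le d'. \tag{3.1}$$

Thus $\tilde V=V_1$ if the check is passed. Otherwise $V_1$ is moved into the acceptance region, as in the constrained likelihood method of Maronna and Yohai (2015). Our estimator $\hat V$ is the multiple of $\tilde V$ that has determinant $\det V_0$.

**Theorem 3.1.** *There are positive absolute constants $A',B',c,C$ such that $\hat V$ has the following properties for all $p\ge2$ and $n\ge p+7$.*

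(1) *It is translation invariant, and equivariant under lower triangular matrices with positive diagonal.*

(2) *At every distribution (2.1), $E\ell(\hat V)\le E\ell(S)-n^{-6}/128$.*

(3) *Its breakdown point is at least $[(n-p+1)/2]/n$ at every sample in general position.*

(4) *For any distribution (2.1) with $q_3/q_1\le e^n$, let $\varepsilon\le c$ and $p+\log n\le D\le cn$. With probability at least $1-e^{-D}$, every sample obtained by replacing at most $\varepsilon n$ observations gives*
$$\delta(\hat V,\Sigma)\le C\big(\sqrt{D/n}+\varepsilon\big).$$

In contrast to the location case, both the gain and the protection are uniform in $\mu$ and $\Sigma$. Full affine equivariance must again be given up, by the usual argument for best equivariant estimators.

**Theorem 3.2.** *Let $n>p\ge2$. If an affine equivariant estimator $V$ satisfies $E\ell(V)\le E\ell(S)$ at the normal model, then it is proportional to $S$ almost everywhere.*

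## 4. Concluding Remarks

In elliptic models with $p\ge3$ and $n\ge p+7$, a high breakdown point is compatible with a risk below that of the classical estimators of location and shape. A premium becomes unavoidable when one also insists on affine equivariance. Cross-checking is well suited to this question because its cost can be confined to one rare event, on which the robust estimator is unusually inaccurate.

Our results establish what is possible and are not tuned for practice. The guaranteed gain is tiny, since its only purpose is to cover the false alarms. The cut-offs are very large unless $n$ is large relative to $p$, and we do not claim a fast algorithm in high dimensions. Theorem 2.3 shows that the error under contamination must grow with $|\mu|$, but we have not determined the best form of the logarithmic terms in Theorems 2.1(4) and 3.1(4).

## Appendix: Proofs

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. In the proofs of Theorems 2.1 and 3.1, absolute factors and powers of $p$ are absorbed into $n^C$. Part (1) of each of these theorems is immediate from the definitions, and it allows us to take $\Sigma=I$.

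We use two standard facts. First, for $p\ge2$, a unit vector $w$ and an interval $J$ of length $u$,

$$P(w'U_1\in J)\le C\sqrt{pu}. \tag{A.1}$$

Indeed, $w'U_1$ has the arcsine density if $p=2$, and a symmetric unimodal density bounded by $\sqrt p$ if $p\ge3$.

Second, consider $N$ independent observations and a class of sets with Vapnik-Chervonenkis dimension $O(p)$. Let $\eta$ be the largest absolute difference between the frequency of a set and its expectation. Then

$$Ee^{t\eta}\le\exp\{Ct\sqrt{p/N}+t^2/(8N)\},\qquad t>0. \tag{A.2}$$

Hence $\eta\le C\sqrt{D/N}$ with probability at least $1-e^{-D}$ when $D\ge p$. This follows from symmetrization, chaining and the bounded differences inequality (see Boucheron, Lugosi and Massart (2013)), none of which requires identical distributions.

In Lemmas A.1 and A.3, and in part (2) of Theorems 2.1 and 3.1, we condition on the radii and label them so that $r_1\ge\cdots\ge r_n$. Put

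$$R=r_1,\quad r_*=r_{p+3},\quad \rho=|\mu|,\quad \kappa=R/(R+\rho),\quad \xi=\bar X-\mu .$$

Let $s_j^*=\min_{|v|=1}s_j(v)$. For any regular sample,

$$s_j^*\|x\|_j\le|x|\le\|x\|_j\max_{|v|=1}s_j(v). \tag{A.3}$$

For an uncontaminated sample the last maximum is at most $2R$.

Our first lemma shows that $\|\cdot\|_j$ is comparable to the Euclidean norm divided by $r_{j+p}$, however unequal the radii are.

**Lemma A.1.** *Let $p\ge2$ and $j\in\{3,k\}$. There is a random variable $N$, the same for both $j$, such that $EN^{5/2}\le n^C$ and, almost surely,*
$$|x|\le2Nr_{j+p}\|x\|_j\ \text{ for all }x,\qquad |m-\mu|\le2Nr_{k+p}(1+O(m)).$$
*Moreover $P(s_j^*<ur_{j+p})\le\binom nj n^C\sqrt u$. Consequently $Z=Nr_{k+p}/s_k^*$ satisfies*
$$P(Z>t)\le2^nn^Ct^{-1/4}. \tag{A.4}$$

**Proof.** Write $U_i=G_i/|G_i|$ with independent standard normal vectors $G_i$. Let $W=\sum_{i\le p+2}G_iG_i'$ and $N^2=\operatorname{tr}W\operatorname{tr}W^{-1}$. Being scale invariant, $N$ is independent of $\operatorname{tr}W$. Each diagonal entry of $W^{-1}$ is distributed as $1/\chi_3^2$. By Minkowski's and Jensen's inequalities,

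$$EN^{5/2}=\frac{E(\operatorname{tr}W^{-1})^{5/4}}{E(\operatorname{tr}W)^{-5/4}}\le\{p^2(p+2)\}^{5/4}E(\chi_3^2)^{-5/4}\le n^C .$$

For each $I\subset\{1,\ldots,p+2\}$ of size $p-1$, let $v_I$ be a unit vector orthogonal to $G_i$, $i\in I$. By the Cauchy-Binet formula, $W^{-1}=\sum_I w_Iv_Iv_I'$ with weights $w_I\ge0$, whose sum must be $\operatorname{tr}W^{-1}$. Therefore

$$|x|^2\le\operatorname{tr}W\cdot x'W^{-1}x\le N^2\max_I(v_I'x)^2 .$$

The $n-j$ observations indexed by $I\cup\{j+p,\ldots,n\}$ satisfy $|v_I'(X_i-\mu)|\le r_{j+p}$. Hence $s_j(v_I)\le2r_{j+p}$, which gives the bound on $|x|$. Since $n-k>n/2$, we also have $|\operatorname{med}(v_I)-v_I'\mu|\le r_{k+p}$. Thus $|v_I'(m-\mu)|\le r_{k+p}(1+2O(m))$, which gives the bound on $|m-\mu|$.

Next fix a set of $n-j$ indices, and let $i_1<\cdots<i_{p+1}$ be its smallest members. Then $i_p\le j+p$. Put $y_l=(X_{i_l}-X_{i_{p+1}})/r_{i_l}$ for $l\le p$. Given the other observations, $y_l$ is a translate of $U_{i_l}$. By (A.1), outside an event of probability $n^C\sqrt u$, each $y_l$ is at distance at least $pu$ from the span of the others. The dual basis vectors then have length at most $1/(pu)$. Expanding a unit vector $v$ in that basis gives $\max_l|v'y_l|\ge u$. So the projections of these $n-j$ points have range at least $ur_{j+p}$ in every direction. A union bound gives the assertion on $s_j^*$.

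Finally, $Z>t$ requires $N>\sqrt t$ or $s_k^*<r_{k+p}/\sqrt t$. This gives (A.4). ∎

The next lemma takes the place of Stein's identity.

**Lemma A.2.** *Fix $\xi\ne0$. Let $M$ be uniform on the sphere $|x|=\rho$, and put $Y=M+\xi$ and $e=Y/|Y|$. Let $f\ge0$ be bounded and even, with $t^{p-1}f(tw)$ nondecreasing in $t>0$ for each $w$. Then*
$$Ef(Y)\,\xi'Y\ge Ef(Y)(\xi'e)^2 .$$

**Proof.** We have $\xi'Y-(\xi'e)^2=(\xi'e)(M'e)$, so we may assume $\rho>0$. This product is unchanged when $e$ is replaced by $-e$. We therefore group the points of the sphere $|y-\xi|=\rho$ by lines through the origin.

Let $w$ be the unit direction of a line meeting the sphere, oriented so that $\xi'w\ge0$. The intersections are $t_\pm w$, where

$$t_\pm=\xi'w\pm h,\qquad h=\{\rho^2-|\xi|^2+(\xi'w)^2\}^{1/2}.$$

At these points $M'w=\pm h$. The unit normal is $M/\rho$, so the area element is $\rho|t_\pm|^{p-1}h^{-1}dw$. Hence $Ef(Y)(\xi'e)(M'e)$ is a positive multiple of

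$$\int\xi'w\,\big\{|t_+|^{p-1}f(t_+w)-|t_-|^{p-1}f(t_-w)\big\}\,dw .$$

The integrand is nonnegative because $|t_+|\ge|t_-|$. ∎

**Lemma A.3.** *There are absolute constants $A_0$ and $C_1$ such that, for $p\ge3$,*
$$E|\bar X-\mu|^2-E|T_1-\mu|^2\ge n^{-C_1}r_*^2\kappa^2 .$$

**Proof.** Write $a=n^{-A_0}$ and $z=\xi'\bar X/|\bar X|$. The left side equals $2E\phi\,\xi'\bar X-E\phi^2|\bar X|^2$.

By rotation invariance, $E\phi(\xi'\bar X-z^2)$ is unchanged if $\mu$ is replaced by a uniform point on the sphere of radius $\rho$, independent of the errors $r_iU_i$. Given the errors, both $\xi$ and the norm $\|\cdot\|_3$ are fixed. Since $p\ge3$, the function $f(y)=a/(1+\|y\|_3^2)$ satisfies the conditions of Lemma A.2. Therefore

$$E\phi\,\xi'\bar X\ge E\phi z^2 .$$

Write $\mu=\rho w$ with $|w|=1$. If $w'\xi\ge0$, then

$$z\ge\frac{|\xi|^2+\rho\,w'\xi}{|\xi|+\rho}\ge w'\xi .$$

The variable $w'\xi$ is symmetric and contains the independent summand $Rw'U_1/n$. By (A.1) and Lemma A.1, with probability at least $1/4$ we have both $w'\xi\ge n^{-C}R$ and $s_3^*\ge n^{-C}r_*$. On this event, (A.3) and $|\bar X|\le R+\rho$ give $\phi\ge an^{-C}r_*^2/(R+\rho)^2$. Thus

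$$E\phi z^2\ge an^{-C}r_*^2\kappa^2 .$$

For the quadratic term, (A.3) gives $1+\|\bar X\|_3\ge1+(\rho-R)/(2R)=1/(2\kappa)$. By Lemma A.1,

$$\phi^2|\bar X|^2\le\frac{4a^2N^2r_*^2}{1+\|\bar X\|_3^2}\le32a^2N^2r_*^2\kappa^2 .$$

The difference in risk is therefore at least $(an^{-C}-a^2n^C)r_*^2\kappa^2$, with $C$ independent of $A_0$. It suffices to take $A_0$ large. ∎

**Lemma A.4.** *Let $p\ge3$, and let $P$ be a distribution (2.1) with $\Sigma=I$. Consider any $n$ points whose halfspace frequencies differ from those of $P$ by at most $\eta\le1/100$. Then*
$$s_k^*\ge2q_1,\qquad O(\mu)\le1,\qquad|m-\mu|\le16\eta q_1 .$$
*If $p+2\le n/4$, then also $s_k(v)\le2q_3|v|$. This last bound holds for $p=2$ as well.*

**Proof.** For a unit vector $v$, the law of $v'(X-\mu)$ under $P$ is symmetric and unimodal. The distribution function $F$ of its absolute value is therefore concave, and $F(x)\ge x/(4q_1)$ on $[0,q_1]$. An interval of length $2q_1$ has frequency at most $1/4+2\eta<1/2$, so $s_k^*\ge2q_1$.

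At least half the projections lie on each side of their median. Hence $F(|\operatorname{med}(v)-v'\mu|)\le2\eta$, and $O(\mu)\le4\eta$. So $\mu$ belongs to the set over which depth is maximized, and $m$ has depth at least $n(1/2-\eta)$. This gives $F(|m-\mu|)\le4\eta$, and the bound on $|m-\mu|$ follows.

Finally, the interval $v'\mu\pm q_3$ has frequency at least $3/4-2\eta$, while $n-k\le(n+p+2)/2\le5n/8$. ∎

**Proof of Theorem 2.1.** (2) Switching from $T_1$ to $m$ increases the loss only if $|m-\mu|>|T_1-\mu|$. In that case (A.3) gives $2|m-\mu|>|T_1-m|>ds_k^*$. Thus

$$E|T-\mu|^2-E|T_1-\mu|^2\le E\{|m-\mu|^2;\,\mathcal B\},\qquad\mathcal B=\{2|m-\mu|>ds_k^*\}. \tag{A.5}$$

Let $\Lambda=2+O(0)$. Since $O(m)\le\max(1,O(0))$, Lemma A.1 gives

$$|m-\mu|\le2Nr_{k+p}\Lambda\le2Nr_*\Lambda. \tag{A.6}$$

Using the direction of $\mu$ in the definition of $O(0)$, we get $O(0)\ge(\rho-R)/(2R)$. Hence $\Lambda\ge1/(2\kappa)$.

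For integers $l\ge0$, put $\mathcal B_l=\mathcal B\cap\{e^l\le\Lambda<e^{l+1}\}$ and $L_l=p+\log n+l$. Fix $K\ge20$. We claim that $A$ and $B$ can be chosen, depending only on $K$, so that

$$P(\mathcal B_l)\le e^{-KL_l}\quad\text{for all }l. \tag{A.7}$$

Suppose first that $A^2L_l\le n$. As $d$ is nondecreasing in $L$, we have $d\ge A\sqrt{L_l/n}$ on $\mathcal B_l$. Apply (A.2) and Lemma A.4, with $P$ the average of the conditional laws of the observations. With probability at least $1-e^{-KL_l}$, we may take $\eta=C\sqrt{KL_l/n}$. If $A\ge100C\sqrt K$, then $\eta\le1/100$ and

$$2|m-\mu|\le16\eta s_k^*\le A\sqrt{L_l/n}\,s_k^* ,$$

so $\mathcal B_l$ does not occur.

Suppose next that $A^2L_l>n$. On $\mathcal B_l$ we have $d=e^{BL}$ and $\Lambda\le e^L$, so (A.6) gives $Z>e^{(B-1)L_l}/4$. Since $2^nn^C\le e^{(A^2+C)L_l}$, inequality (A.4) yields (A.7) for large $B$. This proves the claim.

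The event $\mathcal B_l$ is empty unless $e^{-l}<2e\kappa$. Summing over the remaining $l$, and using (A.6), (A.7) and Hölder's inequality, we obtain

$$E\{|m-\mu|^2;\mathcal B\}\le\sum_l4r_*^2e^{2l+2}(EN^{5/2})^{4/5}e^{-KL_l/5}\le n^{C-K/5}r_*^2\kappa^2 ,$$

where $C$ does not depend on $K$. For a large absolute $K$, this is at most half the gain in Lemma A.3. The inequality in (2) therefore holds strictly for every set of radii, and we integrate over the radii.

(3) Replace at most $k$ points of a sample in general position. Any $n-k$ points of the new sample include $p+1$ original points. So $s_k^*$ is at least the smallest width of a simplex spanned by original points. The $n-k$ unchanged points bound $s_k(v)$ and $|\operatorname{med}(v)|$ from above, uniformly over unit vectors $v$. Consequently $O(0)$, $O(m)$ and $d$ are bounded in terms of the original sample. Since $\|m\|_k\le O(m)+O(0)$ and $\|T-m\|_k\le d$, (A.3) shows that $T$ is bounded.

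(4) By (A.2), with probability at least $1-e^{-D}$, every contaminated sample satisfies the assumption of Lemma A.4 with $\eta=C\sqrt{D/n}+\varepsilon$, provided $c$ is small. Then $O(0)\le O(\mu)+\|\mu\|_k\le1+\rho/(2q_1)$. Hence $L\le2D$, and $d\le A\sqrt{2D/n}$ if $c\le1/(2A^2)$. By (A.3),

$$|T-\mu|\le|T-m|+|m-\mu|\le2q_3d+16\eta q_1 .\qquad∎$$

**Proof of Theorem 2.2.** In this proof, constants may depend on $n$, $p$ and $T_0$.

(1) Let $T_0^*$ dominate $T_0$, and put $f(\bar X)=E\{(T_0+T_0^*)/2\mid\bar X\}$. The risk of $f$ is smaller than that of $T_0$ by at least $E_\mu|T_0-T_0^*|^2/4$. This function of $\mu$ is positive and lower semicontinuous, so it is bounded away from zero on compact sets. It may decay too fast at infinity for our purpose, and we first repair this.

As the risk is bounded, $M=\sup_\mu E_\mu|f(\bar X)-\bar X|$ is finite. Let

$$K=n(M+2),\qquad h(x)=\frac{e^{-K|x|}x}{1+|x|},\qquad\omega(\mu)=e^{-K|\mu|+K^2/(2n)} .$$

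For $u=\mu/|\mu|$ we have the identity $E_\mu e^{-Ku'\bar X}g(\bar X)=\omega(\mu)E_{\mu-Ku/n}\,g(\bar X)$. Since $e^{-K|x|}\le e^{-Ku'x}$ and $|h|\le1$, it gives

$$E_\mu|h|\,|f-\bar X|\le M\omega,\qquad E_\mu|h|^2\le\omega .$$

The function $e^{K|x|}\operatorname{div}h(x)$ is bounded and tends to $-K$ as $|x|\to\infty$. Also $|\bar X|-u'\bar X\to0$ in probability under the shifted law as $|\mu|\to\infty$. Hence $E_\mu\operatorname{div}h=(-K+o(1))\omega$.

By Stein's identity, $E_\mu h'(\bar X-\mu)=n^{-1}E_\mu\operatorname{div}h$. For $0<\gamma\le1$, the risk of $f+\gamma h$ therefore exceeds that of $f$ by at most

$$\gamma\omega(\mu)\{-2K/n+2M+1+o(1)\} .$$

This is at most $-\gamma\omega(\mu)$ outside a ball that does not depend on $\gamma$. Inside the ball the change in risk is $O(\gamma)$. For small $\gamma$, the estimator $f_1=f+\gamma h$ thus improves on $T_0$ by at least $ce^{-K|\mu|}$ at every $\mu$.

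Let $m$ now be the coordinatewise median, and let $A\ge1$. Report $f_1$ if $|f_1-m|^2\le A(1+|m|)$, and report $m$ otherwise. The result is bounded whenever $m$ is, which gives the breakdown point. Put $Y=|m-\mu|$. As in (A.5), the check adds at most $E\{Y^2;\,4Y^2>A(1+|m|)\}$ to the risk. On this event $Y^2\ge\sqrt A(1+|\mu|)/8$, as is seen by treating $Y\le(1+|\mu|)/2$ and $Y>(1+|\mu|)/2$ separately. The law of $Y$ is free of $\mu$ and has Gaussian tails. So the added risk is at most $C\exp\{-c\sqrt A(1+|\mu|)\}$, which is less than the gain when $A$ is large.

(2) Let $T$ have risk nowhere larger than that of $T_0$. By admissibility and strict convexity of the loss, $T=T_0=E(T_0\mid\bar X)$ almost everywhere. This function of $\bar X$ is not essentially bounded, since its risk is bounded. By Fubini's theorem, for almost every $(X_2,\ldots,X_n)$ the estimator $T$ is unbounded as $X_1$ varies. ∎

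**Proof of Theorem 2.3.** Give $\mu$ the prior $N(0,\tau^2I)$. Then $E(\bar X-\mu\mid X_1,\ldots,X_n)=\bar X/(1+n\tau^2)$, whose mean squared length is at most $p/(n\tau)^2$. Under the joint law,

$$0\ge E|T-\mu|^2-p/n=E|T-\bar X|^2+2E(T-\bar X)'\bar X/(1+n\tau^2).$$

The Cauchy-Schwarz inequality gives $E|T-\bar X|^2\le4p/(n\tau)^2$. Since $E|\mu|^2=p\tau^2$, some $\mu$ satisfies both $|\mu|^2\le2p\tau^2$ and $E_\mu|T-\bar X|^2\le8p/(n\tau)^2$. For translation equivariant $T$ the last expectation is free of $\mu$, and letting $\tau\to\infty$ shows that it is zero.

We now change the measure, in the manner of Brown and Low (1996). Add a vector of length $(j^{-1}\log\tau)^{1/2}$ to $j$ observations. The likelihood ratio has second moment $\tau$. Under the new law, therefore, $E|T-\bar X|\le n^{-1}\sqrt{8p/\tau}$, whereas $E|\bar X-\mu|\ge n^{-1}\sqrt{j\log\tau}$. ∎

**Proof of Theorem 3.1.** (2) We first bound the gain of $V_1$. Let $\theta=|Se_1|^2/(S_{11}\operatorname{tr}S)$. Since $\det V_1=(1-b)\det S$,

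$$\ell(S)-\ell(V_1)=-p\log(1-b\theta)+\log(1-b)\ge pb\theta-b-b^2 .$$

Now $\theta\ge S_{11}/\operatorname{tr}S+S_{12}^2/(\operatorname{tr}S)^2$, and the first term has mean $1/p$ by symmetry. Also $\operatorname{tr}S\le2R^2$. The conditional mean of $S_{12}$ given $U_1$ is $R^2/n$ times the product of two coordinates of $U_1$, so $ES_{12}^2\ge R^4/\{n^2p(p+2)\}$. It follows that

$$E\{\ell(S)-\ell(V_1)\}\ge b/(4n^3)-b^2=n^{-6}/64. \tag{A.8}$$

Next we show that the check costs nothing when $\delta(V_2,I)\le d'$. As a function of $V^{-1}$, the criterion (3.1) is strictly convex and tends to infinity at singular matrices and at infinity. The constraint defines a convex cone. The minimizer thus exists and is unique, and $\operatorname{tr}\{(W^{-1}-\tilde V^{-1})(V_1-\tilde V)\}\ge0$ for every feasible $W$. With $J(V,W)=\operatorname{tr}(W^{-1}V)-\log\det(W^{-1}V)-p$, this is the Pythagorean inequality (see Csiszár and Matúš (2003))

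$$J(V_1,W)\ge J(V_1,\tilde V)+J(\tilde V,W)\ge J(\tilde V,W).$$

If $\delta(V_2,I)\le d'$, every positive multiple of $I$ is feasible. Minimizing over these multiples gives $\ell(\hat V)=\ell(\tilde V)\le\ell(V_1)$.

It remains to treat the event $\mathcal B'=\{\delta(V_2,I)>d'\}$. By John's theorem, the minimum volume ellipsoid covering a symmetric convex body lies within $\sqrt p$ times that body. So Lemma A.1 and (A.3) give $\delta(V_0,I)\le\log(4pZ^2)$. By (A.4),

$$P\{\delta(V_0,I)>u\}\le e^{Cn-u/8},\qquad E\,\delta(V_0,I)^2\le Cn^2. \tag{A.9}$$

Given the radii, each $X_i-X_j$ is spherically symmetric and almost surely nonzero. Every term of $\tau(v,w)$ thus has the arcsine mean that appears in $\Delta(I)$. Each term is the difference of the indicators of two sets, taken from classes of Vapnik-Chervonenkis dimension $O(p)$. Following Hoeffding (1963), write $\tau$ as an average over permutations of means of $[n/2]$ independent terms. Then (A.2) and Jensen's inequality give

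$$P\{\Delta(I)>C\sqrt{D/n}\}\le e^{-D},\qquad D\ge p. \tag{A.10}$$

For any regular sample we have

$$\delta(V_0,I)\le B'n\ \text{ and }\ \Delta(I)\le\eta\le1/100\quad\Longrightarrow\quad\delta(V_2,I)\le8\eta. \tag{A.11}$$

Indeed, a multiple of $I$ is then a candidate for $V_2$, so $\Delta(V_2)\le\eta$. Let $v$ and $w$ be the sum and difference of orthonormal eigenvectors for the two extreme eigenvalues of $V_2$. Their correlation is zero under $I$ and $\tanh\{\delta(V_2,I)/2\}$ under $V_2$. The latter is therefore at most $\pi\eta$, which proves (A.11).

For $K\ge1$ take $B'=8(C+K)$ and $A'=100C\sqrt K$, and use (A.10) with $D=K(p+\log n)$. If $d'\le1$, then (A.9)-(A.11) give $P(\mathcal B')\le2n^{-K}$. If $d'=2B'n$, the same bound follows from (A.9) and the triangle inequality. In all cases $\ell(\hat V)\le p\,\delta(\hat V,I)\le p\{3B'n+\delta(V_0,I)\}$. By the Cauchy-Schwarz inequality,

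$$E\{\ell(\hat V);\mathcal B'\}\le CKn^{2-K/2}\le n^{-6}/128$$

for a large absolute $K$. Together with (A.8), this proves (2) for every set of radii.

(3) The bounds on $s_k$ in the proof of Theorem 2.1(3) keep the eigenvalues of $V_0$ away from zero and infinity. The same holds for $\hat V$, because $\det\hat V=\det V_0$ and $\delta(\hat V,V_0)\le3B'n$.

(4) Replacing $\varepsilon n$ points changes a halfspace frequency by at most $\varepsilon$, and $\tau(v,w)$ by at most $4\varepsilon$. Apply (A.2) and (A.10) with $2D$ in place of $D$. With probability at least $1-e^{-D}$, all contaminated samples have halfspace deviations and $\Delta(I)$ at most $\eta=C\sqrt{D/n}+4\varepsilon\le1/100$.

A radius is at most $q_1$ with probability at most $1/4$. By (A.1), a projection therefore falls in a given interval of length $cq_1/p$ with probability at most $3/8$. Together with the last bound in Lemma A.4, this gives $cq_1/p\le s_k(v)\le2q_3$ for unit vectors $v$. Hence

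$$\delta(V_0,I)\le\log(Cp^3q_3^2/q_1^2)\le B'n,$$

when $K$ above is taken large enough. For small $c$ the cut-off is $d'=A'\sqrt{(p+\log n)/n}$, and (A.11) yields $\delta(\hat V,I)\le d'+8\eta$. ∎

**Proof of Theorem 3.2.** Take $\Sigma=I$. By equivariance, $V=S^{1/2}HS^{1/2}$, where $H$ is a function of the standardized residuals and is therefore independent of $S$. Rescale $H$ so that its eigenvalues are $e^{u_1},\ldots,e^{u_p}$ with $\sum u_i=0$. Given $H$, the risk is $pE\log\sum_iS_{ii}e^{u_i}$ plus a constant. This function is symmetric and strictly convex on the hyperplane $\sum u_i=0$. Its only minimum is at $u=0$, where it equals the risk of $S$. ∎
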